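\documentclass[12pt]{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\def\endpf{\hfill$\blacksquare$}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\scal}[1]{\langle #1 \rangle}

\begin{document}

\title{A Short Proof of the Karush-Kuhn-Tucker Conditions\\
for Routing in Dense Static Ad Hoc Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
{\bf Abstract}
We consider the continuum model of an ad hoc network with directional antennas. Each class of traffic is an $H^1$ vector field on a bounded plane domain, with non-negative components, prescribed divergence and free flux through the boundary. Silva, Altman, Bernhard and Debbah characterized the optimal flows by Karush-Kuhn-Tucker conditions with multipliers in $L^2$. We give a short, self-contained proof of their theorem. The local cost is non-negative, convex, continuously differentiable and non-decreasing in the flow, and every non-negative $H^1$ field has finite total cost. The proof consists of (1)~an explicit flow that serves any given demand, (2)~one supporting hyperplane, and (3)~one differentiation along a segment. The conditions are understood in the weak sense, up to the boundary, and an example shows that the multiplier can be forced to jump.
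}

\section{Introduction}

When the nodes of an ad hoc network are dense enough, its traffic can be described by a vector field, and routing becomes a problem in the calculus of variations. If the antennas point along two fixed directions, both components of the field must be non-negative. The basic question is then whether an optimal flow is governed by a potential, which decreases at exactly the marginal cost in the directions that carry traffic, and no faster than that in the others.

Silva, Altman, Bernhard and Debbah \cite[Theorem 4.2]{SABD} state that such a potential exists and characterizes optimality, for any number of traffic classes. Their treatment of the global optimum and of the Wardrop equilibrium rests on this theorem, which is the subject of the present paper.

{\bf Continuum traffic models:}
These go back to Beckmann \cite{Beckmann} and Wardrop \cite{Wardrop}. The two-direction model and the single-class optimality equations are due to Dafermos \cite{Dafermos}, who, as reported in \cite{SABD}, did not derive them rigorously. See \cite{DM} for a formulation by variational inequalities, and \cite{BP} for duality in Beckmann's problem without sign constraints.

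The only proof of the theorem that we know is that of \cite{SABD}. It obtains the multiplier by quoting the Karush-Kuhn-Tucker (KKT) theorem, differentiates the Lagrangian, integrates by parts, and localizes. The quotation conceals the real difficulty. In infinite dimension, a convex cost and affine constraints do not by themselves guarantee a multiplier, and Slater's condition is unavailable because the non-negative functions have empty interior in $H^1$ of a plane domain. The integration by parts also treats the gradient of the multiplier as a function, which it need not be (Section~\ref{example}).

{\bf Tools from analysis:}
Two classical ideas are used below. The first is that a multiplier is a subgradient of the optimal value as a function of the data \cite{Rock}; what we verify to obtain one is a constraint qualification of the kind introduced in \cite{Robinson,ZK}. The second is to invert the divergence by averaging over rays, as in Bogovskii's formula \cite{Bog} and its conic versions \cite{CMT,OT}; see \cite{IMOT} for a general account. The few facts that we need about these averages are proved here.

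{\bf Our contribution and the paper's structure:}
We observe that such an average, taken over rays in the positive quadrant, respects the sign constraints. Let every source spread its packets over a fan of admissible rays, and let every sink collect its packets from the opposite fan. This serves any $L^2$ demand with a non-negative $H^1$ flow. The optimal value is therefore a finite convex function of the demand, and the multiplier is the slope of a supporting hyperplane. The argument needs no multiplier theorem, no integration by parts and no regularity of the boundary.

Section~\ref{prelim} fixes the notation. Section~\ref{global} states the assumptions, proves the theorem, and gives its pointwise form on Lipschitz domains. Sections~\ref{indep} and~\ref{dep} briefly treat the point-to-point path theorem and the equilibrium relations of \cite{SABD}. We finish with an example.

\section{Preliminaries}\label{prelim}

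Let $D\subset\R^2$ be a bounded open set, and let there be $\nu$ classes of traffic. A {\bf flow} is an element of the closed convex cone
\[
K=\{\T=(T_i^j)\in H^1(D)^{2\nu}\;:\;T_i^j\ge0\text{ a.e. for } i=1,2,\ j=1,\dots,\nu\}.
\]
A {\bf demand} is an element $\rho=(\rho^j)$ of $Y=L^2(D)^\nu$, whose inner product is written $\scal{\cdot,\cdot}$. We put $\nabla\cdot\T=(\nabla\cdot\T^j)_j\in Y$. A flow is {\bf feasible} if it satisfies the conservation law
\begin{equation}\label{conservation}
\nabla\cdot\T=\rho\qquad\text{in }D.
\end{equation}
As in problem (6) of \cite{SABD} and in the proof given there, no boundary values are imposed.

\section{Directional Antennas and Global Optimization}\label{global}

\subsection{The model}

The global problem is to minimize
\[
Z(\T)=\int_D g(\x,\T(\x))\,d\x
\]
over the feasible flows. Our assumptions on the local cost are the following.
\begin{itemize}
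\item[(A1)] The function $g:D\times[0,\infty)^{2\nu}\to[0,\infty)$ is measurable in $\x$. In the flow variables it is convex, continuously differentiable and non-decreasing in each component.
\item[(A2)] $Z(\Sb)<\infty$ for every $\Sb\in K$.
\end{itemize}
Non-negativity and monotonicity belong to the model of \cite{SABD}. Convexity, differentiability and finiteness are taken for granted in the proof there, which begins with the convexity of the cost and then differentiates it on $H^1$. On a Lipschitz domain, (A2) holds by Sobolev's inequality whenever $g$ has polynomial growth, uniformly in $\x$. This includes the monomial and affine costs with bounded coefficients.

\subsection{Karush-Kuhn-Tucker conditions}

We begin with the flow that serves an arbitrary demand.

\begin{lemma}\label{fan}
There is a constant $C$ such that every $f\in Y$ is the divergence of some $\Sb\in K$ with $\|\Sb\|_{H^1}\le C\|f\|_{L^2}$.
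\end{lemma}

{\bf Proof.-}
The classes can be treated separately, so let $\nu=1$. Extend $f$ by zero and write $f=f^+-f^-$ with $f^\pm\ge0$. Fix a smooth, compactly supported probability density $\varphi$ on the quadrant $\{y_1,y_2>\operatorname{diam}D\}$, and set
\[
\Sb=\Sb_++\Sb_-,\qquad
\Sb_\pm(\x)=\int_0^1\!\!\int_{\R^2}\y\,\varphi(\y)\,f^\pm(\x\mp t\y)\,d\y\,dt .
\]
Both components are non-negative, since the integrands are. On the Fourier side,
\[
\widehat{\Sb_\pm}(\xi)=\mathbf m(\pm\xi)\,\widehat{f^\pm}(\xi),\qquad
\mathbf m(\xi)=\int_0^1\!\!\int_{\R^2}\y\,\varphi(\y)\,e^{-it\,\y\cdot\xi}\,d\y\,dt .
\]
The inner integral is a Schwartz function of $t\xi$, so
\[
|\mathbf m(\xi)|\le\int_0^1\frac{C\,dt}{(1+t|\xi|)^2}=\frac{C}{1+|\xi|},
\]
and Plancherel's theorem gives the $H^1$ bound. Integrating first in $t$ gives $i\xi\cdot\mathbf m(\xi)=1-\widehat\varphi(\xi)$, that is,
\[
\nabla\cdot\Sb_\pm(\x)=\pm\Big(f^\pm(\x)-\int_{\R^2}\varphi(\y)f^\pm(\x\mp\y)\,d\y\Big).
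\]
For $\x\in D$ the last integral vanishes, because $\x\mp\y\notin D$. Hence $\nabla\cdot\Sb=f^+-f^-=f$ in $D$.
\endpf

\medskip
For $\zeta\in Y$, the {\bf Lagrangian} is
\[
L^\zeta(\Sb)=Z(\Sb)-\scal{\zeta,\nabla\cdot\Sb-\rho}.
\]
Given a flow $\T$, let $\mathbf c=(c_i^j)$, with $c_i^j(\x)=\frac{\partial g}{\partial T_i^j}(\x,\T(\x))$, be its marginal cost. By (A1),
\[
0\le\mathbf c\cdot\Sb\le g(\x,\T+\Sb)-g(\x,\T)\qquad(\Sb\in K),
\]
so by (A2) the product $c_i^ju$ is integrable for every $u\in H^1(D)$. The KKT conditions are
\begin{subequations}\label{kkt}
\begin{align}
c_i^j+\frac{\partial\zeta^j}{\partial x_i}&=0\quad\text{where } T_i^j>0,\label{kkt1}\\
c_i^j+\frac{\partial\zeta^j}{\partial x_i}&\ge0\quad\text{where } T_i^j=0.\label{kkt2}
\end{align}
\end{subequations}
As $\zeta^j$ is only in $L^2$, their left-hand side is defined by its action on test functions,
\[
\mu_i^j(u)=\int_D\Big(c_i^j\,u-\zeta^j\frac{\partial u}{\partial x_i}\Big)\,d\x,\qquad u\in H^1(D),
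\]
and (\ref{kkt}) is understood as
\begin{equation}\label{weak}
\mu_i^j(u)\ge0\ \text{ for all non-negative } u\in H^1(D),\qquad\mu_i^j(T_i^j)=0 .
\end{equation}
The test functions need not vanish on $\partial D$. Thus (\ref{weak}) also contains the boundary condition derived at the end of the proof in \cite{SABD}; see Section~\ref{pointwise}.

\begin{theorem}\label{main}
Assume (A1) and (A2), and let $\T$ be a feasible flow.
\begin{enumerate}[i.]
\item $\T$ minimizes $Z$ over the feasible flows if and only if it minimizes $L^\zeta$ over $K$ for some $\zeta\in Y$.
\item For any $\zeta\in Y$, the flow $\T$ minimizes $L^\zeta$ over $K$ if and only if (\ref{kkt}) holds, in the sense of (\ref{weak}), for all $i$ and $j$.
\end{enumerate}
\end{theorem}

{\bf Proof.-}

(i) Sufficiency is clear, since $L^\zeta=Z$ on feasible flows. For necessity, consider the convex function
\[
v(f)=\inf\{Z(\Sb)\;:\;\Sb\in K,\ \nabla\cdot\Sb=f\},\qquad f\in Y.
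\]
By Lemma~\ref{fan} it is finite everywhere. It is also bounded near $0$. Otherwise there are $f_n$ with $\|f_n\|\le2^{-n}$ and $v(f_n)\ge n$. The flows $\Sb_n$ given by the lemma then have a sum $\Sb\in K$, and $Z(\Sb)\ge Z(\Sb_n)\ge n$ for every $n$, contrary to (A2).

The epigraph of $v$ is therefore a convex set with an interior point. By the Hahn-Banach theorem it has a closed supporting hyperplane at $(\rho,v(\rho))$, which is not vertical because $v$ is finite on all of $Y$. So there is $\zeta\in Y$ with $v(f)\ge v(\rho)+\scal{\zeta,f-\rho}$ for all $f$. If $\T$ is optimal, then for every $\Sb\in K$,
\[
L^\zeta(\Sb)\ \ge\ v(\nabla\cdot\Sb)-\scal{\zeta,\nabla\cdot\Sb-\rho}\ \ge\ v(\rho)\ =\ L^\zeta(\T).
\]

(ii) Let $\Sb\in K$. The function $t\mapsto L^\zeta(\T+t(\Sb-\T))$ is convex on $[0,1]$, with derivative $\sum_{i,j}\mu_i^j(S_i^j-T_i^j)$ at $0$. Dominated convergence applies here because the difference quotients of $g$ lie between $\mathbf c\cdot(\Sb-\T)$ and $g(\x,\Sb)-g(\x,\T)$. Hence $\T$ minimizes $L^\zeta$ exactly when
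\[
\sum_{i,j}\mu_i^j(S_i^j-T_i^j)\ge0\qquad\text{for all }\Sb\in K.
\]
This inequality follows from (\ref{weak}). Conversely, change a single component of $\T$, first to $T_i^j+u$ with $u\ge0$ and then to $0$. We get $\mu_i^j(u)\ge0$ and $\mu_i^j(T_i^j)\le0$, and the choice $u=T_i^j$ completes (\ref{weak}).
\endpf

\subsection{Pointwise form of the conditions}\label{pointwise}

The proof of the theorem is complete. We now check, by a standard argument of potential theory (compare \cite[Chapter 6]{BS}), that (\ref{weak}) says what (\ref{kkt}) suggests.

Let $D$ be a Lipschitz domain. Fix $i,j$ and write $c,\zeta,T,\mu$ for $c_i^j,\zeta^j,T_i^j,\mu_i^j$. The non-negative Lipschitz functions are dense among the non-negative elements of $H^1(D)$. Choose such functions $u_n$ with $\|u_n-T\|_{H^1}\le2^{-n}$, and represent $T$ on $\overline D$ by $\limsup u_n$. This agrees with $T$ a.e.\ in $D$ and with its trace a.e.\ on $\partial D$. Extend $c$ and $\zeta$ by zero outside $D$.

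\begin{proposition}\label{measure}
On a Lipschitz domain, (\ref{weak}) holds if and only if the distribution $\lambda=c+\partial\zeta/\partial x_i$ on $\R^2$ is a non-negative measure that gives no mass to $\{T>0\}$.
\end{proposition}

{\bf Proof.-}
The map $u\mapsto cu$ from $H^1$ to $L^1$ has a closed graph, so $\mu$ is continuous. On smooth functions $\mu$ agrees with $\lambda$. By density and the Riesz representation theorem, the first half of (\ref{weak}) therefore says that $\lambda$ is a non-negative measure. In that case mollification gives $\mu(w)=\int w\,d\lambda$ for Lipschitz $w$, whence
\[
\int|u_{n+1}-u_n|\,d\lambda=\mu(|u_{n+1}-u_n|)\le C2^{-n}.
\]
So $u_n\to T$ both $\lambda$-a.e.\ and in $L^1(\lambda)$, and $\mu(T)=\int T\,d\lambda$. This vanishes exactly when $\lambda(\{T>0\})=0$.
\endpf

\medskip
In particular, an optimal flow satisfies (\ref{kkt1})-(\ref{kkt2}) almost everywhere in $D$, with $\partial\zeta^j/\partial x_i$ the density of the absolutely continuous part of the derivative.

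If $\zeta^j\in H^1(D)$, Green's formula shows that $\lambda$ has density $c_i^j+\partial\zeta^j/\partial x_i$ in $D$ and density $-\zeta^jn_i$ on $\partial D$, where $\mathbf n$ is the outward normal. Then (\ref{weak}) is equivalent to (\ref{kkt1})-(\ref{kkt2}) a.e.\ in $D$ together with
\begin{equation}\label{bc}
\zeta^jn_i\le0,\qquad T_i^j\,\zeta^jn_i=0\qquad\text{a.e. on }\partial D.
\end{equation}
Thus $\zeta^j=0$ on the part of the boundary where both components of $\T^j$ are positive, as found in \cite{SABD}.

\begin{remark}
The boundary part cannot be left out of the characterization. For $g=|\T|^2/2$ and $\rho=0$, the pair $\T=(1,1)$, $\zeta=-x_1-x_2$ satisfies (\ref{kkt}) inside $D$, although the zero flow is cheaper.
\end{remark}

\section{User optimization and congestion independent costs}\label{indep}

For costs that do not depend on the flow, the basic path theorem \cite[Theorem 5.2]{SABD} is proved there by Miele's method \cite{Miele}, which applies Green's theorem to the loop formed by two paths. We record a direct version of that computation, in which the potential is explicit.

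Let $R=[x_1^o,x_1^d]\times[x_2^o,x_2^d]$, let $\mathbf c=(c_1,c_2)$ be continuously differentiable near $R$, and put $U=\partial c_2/\partial x_1-\partial c_1/\partial x_2$. A path is a continuous curve from $\x^o$ to $\x^d$ with non-decreasing coordinates. It is Lipschitz when parametrized by $x_1+x_2$, and its cost is $\int\mathbf c\cdot d\x$. Let $\gamma_{12}$ be the two-segment path that moves along $x_1$ first, and $\gamma_{21}$ the one that moves along $x_2$ first.

\begin{theorem}
If $U<0$ a.e.\ in $R$, then $\gamma_{12}$ is the unique minimum cost path. If $U>0$ a.e.\ in $R$, then $\gamma_{21}$ is.
\end{theorem}

{\bf Proof.-}
Let $F(\x)=\int_{x_1^o}^{x_1}c_1(s,x_2^o)\,ds+\int_{x_2^o}^{x_2}c_2(x_1,s)\,ds$. Then
\[
\frac{\partial F}{\partial x_1}=c_1+\int_{x_2^o}^{x_2}U(x_1,s)\,ds,\qquad\frac{\partial F}{\partial x_2}=c_2 .
\]
Let $h(x_1)$ be the second coordinate of a path $\gamma$, which is well defined for all but countably many $x_1$. Integrating along $\gamma$ gives
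\[
\int_\gamma\mathbf c\cdot d\x=F(\x^d)-\int_{x_1^o}^{x_1^d}\!\!\int_{x_2^o}^{h(x_1)}U(x_1,s)\,ds\,dx_1 .
\]
If $U<0$ this is least exactly when $h=x_2^o$ a.e., and if $U>0$ exactly when $h=x_2^d$ a.e.
\endpf

\begin{remark}
The two cases are interchanged in the coordinate formulas of \cite{SABD}. To check the sign, take $\mathbf c=(1,1+x_1)$ on $[0,1]^2$. Then $U=1$, the path $\gamma_{12}$ costs $3$, and $\gamma_{21}$ costs $2$.
\end{remark}

\section{User optimization and congestion dependent cost}\label{dep}

Take a single class, with costs per packet $c_i(\x,s)\ge0$ that are measurable in $\x$, and continuous and non-decreasing in the flow $s$. Beckmann's potential \cite{BMW} is $\psi(\x,\T)=\sum_{i}\int_0^{T_i}c_i(\x,s)\,ds$.

\begin{corollary}
Suppose that $\int_D\psi(\x,\Sb)\,d\x$ is finite on $K$. A feasible flow $\T$ minimizes this integral over the feasible flows if and only if there is $V\in L^2(D)$ such that, for $i=1,2$ and in the sense of (\ref{weak}),
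\[
c_i(\x,T_i)+\frac{\partial V}{\partial x_i}\ge0,\qquad\text{with equality where }T_i>0 .
\]
\end{corollary}

{\bf Proof.-}
Apply Theorem~\ref{main} to $g=\psi$, which satisfies (A1) and (A2).
\endpf

\medskip
These are the relations by which \cite[Section 6]{SABD} identifies the minimizer as a Wardrop equilibrium.

\section{Example}\label{example}

We show that the derivative in (\ref{kkt}) cannot in general be taken to be a function, even for polynomial data. Let $\nu=1$, $D=(-1,1)^2$, $\rho=2x_2$ and $g=2T_1+(1-x_1^2)T_2$. Consider
\[
\T=(0,x_2^2),\qquad\zeta=(1-x_1^2)(\operatorname{sgn}x_2-x_2).
\]
The flow is feasible, and $\zeta$ vanishes on $\partial D$. For $i=1$, the measure of Proposition~\ref{measure} has density $2-2x_1(\operatorname{sgn}x_2-x_2)\ge0$ in $D$, and $T_1=0$. For $i=2$, it is $2(1-x_1^2)$ times the length measure on the segment $D\cap\{x_2=0\}$, where $T_2=0$. Hence $\T$ is optimal, with multiplier $\zeta$.

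Let $\zeta'$ be any multiplier for $\T$, extended by zero. Since $T_2>0$ off that segment, Proposition~\ref{measure} gives $\partial(\zeta'-\zeta)/\partial x_2=0$ in each of the half-planes $x_2>0$ and $x_2<0$. As $\zeta'-\zeta$ has compact support, it is zero. The multiplier is thus unique, and it jumps across the line $x_2=0$.

\section{Conclusions}

Under (A1) and (A2), the KKT characterization of \cite{SABD} follows from the fact that every demand can be served by a flow of controlled $H^1$ norm. One explicit formula provides this flow, and the rest is elementary convexity. The formula lets traffic enter and leave through the boundary, as the problem allows. We make no claim about variants in which the boundary flux is prescribed.

\end{document}
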